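# Computational Complexity of Learning Truncated Linear Classifiers under $\ell_0$-Bounded Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truncated linear classifier defends against sparse attacks by discarding the $t$ largest and the $t$ smallest terms of an inner product. Adversarial training of such classifiers is known to generalize when $t$ equals the adversary's budget $k$. In this paper, we ask what it costs computationally to truncate more than the adversary can corrupt. We show that in the distribution-independent realizable setting, the cost is governed by the slack $s=t-k$. Adversarial training is a linear program when $s=0$, and is NP-hard for every $s\ge1$. Nevertheless, a robust network of truncated units can be learned in time $d^{O(s+1)}$ in dimension $d$, with no margin assumption. The statistical query complexity is $d^{\Theta(s)}$ over a wide range of parameters, and a standard cryptographic assumption rules out polynomial time when $s\to\infty$. The algorithm uses optimal assignments to locate the discarded coordinates without knowing the weights. The lower bounds come from showing that a single truncated unit can compute an arbitrary function of a count.

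## 1 Introduction

An $\ell_0$-bounded adversary may replace $k$ coordinates of a test input with arbitrary values. One such coordinate is enough to control a linear classifier, so a defense has to be nonlinear. Truncation is a simple defense of this kind. It is asymptotically optimal for diagonal Gaussian mixtures [DHP21], and it performs well as the first layer of a neural network [BDHP22].

The statistical side of the problem is well understood. Delgosha, Hassani and Pedarsani [DHP24] proved that adversarial training of truncated linear classifiers generalizes under every distribution. More recently, [Mon26] and [HS26] showed that every VC class can be robustly learned from a number of samples linear in its VC dimension. All three works assume that the adversarial empirical loss can be minimized.

The computational side has been studied for ordinary halfspaces [MGDS20, DKM20] and for specially constructed tasks [BLPR19], but to our knowledge not for truncated classifiers. The coding argument of [DHP24] writes a truncated classifier as a Boolean function of many halfspaces. This does not give an efficient learner, because known algorithms for such functions take superpolynomial time even for two halfspaces [APS26].

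The analysis in [DHP24] takes the truncation level $t$ to be the budget $k$. There are good reasons to allow $t>k$: clean data may have outliers of its own, and a model may face a weaker adversary than it was designed for. For instance, [BDHP22] evaluates truncation level 10 against budgets 3, 5 and 8. We show that the difference $s=t-k$ decides whether efficient learning is possible.

**Summary of Contributions.** We prove the following for robustly realizable data.

- Adversarial training takes polynomial time if $s=0$, and is NP-hard for every pair $t>k$ (Theorem 1).
- Allowing several truncated units avoids this hardness. We learn a classifier that withstands the full budget $k$ in time $d^{O(s+1)}$, however large $t$ and $k$ are. We know of no earlier polynomial-time learner even for $t=1$, $k=0$. Conversely, if local pseudorandom generators exist, no learner runs in polynomial time when $s\to\infty$ and $t\le d/4$ (Theorem 2).
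- In the statistical query model, we give unconditional upper and lower bounds whose exponents match up to a constant factor (Theorem 3).

## 2 Problem Formulation

An example is a pair $(x,y)$ with $x\in\mathbb R^d$ and $y\in\{\pm1\}$, drawn from a distribution $\mathcal D$. Let $\mathcal B_0(x,k)$ be the set of real vectors that differ from $x$ in at most $k$ coordinates. A classifier $h:\mathbb R^d\to\{\pm1\}$ is *robustly correct* at $(x,y)$ if it equals $y$ throughout $\mathcal B_0(x,k)$. Its robust error $\mathcal L_{\mathcal D}(h,k)$ is the probability that this fails.

Write $u_{(1)}\le\dots\le u_{(d)}$ for the sorted entries of $u$, and $\odot$ for the coordinate-wise product. For $t<d/2$, define
$$\langle w,x\rangle_t:=\sum_{i=t+1}^{d-t}(w\odot x)_{(i)},\qquad \mathcal C_w(x):=\operatorname{sgn}\langle w,x\rangle_t,$$
where $\operatorname{sgn}(0)=+1$. *Adversarial training* seeks $w\in\mathbb R^d$ minimizing the number of training examples at which $\mathcal C_w$ is not robustly correct.

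**Overview of Prior Results.** For $t=k$, [DHP24] bounds the excess robust error of adversarial training on $n$ examples by $\widetilde O(\sqrt{dk/n})$. We reuse two ideas from that proof. The first is that an optimal attack shifts the window of surviving order statistics by $k$ positions. The second is that the sign of a sum of order statistics is determined by the signs of pairwise differences and subset sums.

**Separating Truncation from the Budget.** If $k>t$, the adversary can force either output from any nonconstant $\mathcal C_w$. We therefore assume $0\le k\le t<d/2$. To measure running time, we take clean inputs to have integer entries of absolute value at most $2^b$. Weights and perturbations remain arbitrary real vectors.

**Definition 1 (robust learner).** A distribution $\mathcal D$ is *$(t,k)$-realizable* if $\mathcal L_{\mathcal D}(\mathcal C_{w^*},k)=0$ for some $w^*$. A *$(t,k)$-learner* receives $\epsilon,\delta$ and i.i.d. examples from any such $\mathcal D$. With probability at least $1-\delta$, it outputs a classifier $h$ with $\mathcal L_{\mathcal D}(h,k)\le\epsilon$. The classifier may have any form, and the running time includes the time needed to evaluate it.

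A *statistical query (SQ) learner* [Kea98] sees no examples. It submits functions $\phi(x,y)\in[-1,1]$ and receives $\mathbb E_{\mathcal D}\phi$ up to an additive tolerance $\tau$.

One of our results uses the following assumption on local pseudorandom generators, in the form given by Daniely and Vardi [DV21].

**Assumption 1.** For every $c>1$ there are a constant $\ell$ and a predicate $F:\{0,1\}^\ell\to\{\pm1\}$ with the following property. Draw a uniform $\sigma\in\{0,1\}^\nu$, and $\nu^c$ independent uniform $\ell$-tuples $e$ of distinct indices. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the labels $F(\sigma_{e_1},\dots,\sigma_{e_\ell})$ from independent uniform labels with advantage greater than $1/3$.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\alpha_+=\max(\alpha,0)$. The indicator vector of a set $J$ is $\mathbf 1_J$. Throughout,
$$s:=t-k,\qquad m:=d-2t,\qquad r:=t+k,\qquad Q:=(4d)^s,\qquad N:=\lfloor (m-1)/2\rfloor,$$
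so that $s+m+r=d$. The relation $\alpha\succ_y0$ means $\alpha\ge0$ when $y=+1$, and $\alpha>0$ when $y=-1$.

## 3 Main Results

We state the three theorems and then describe the ideas behind them. Section 4 gives the formal versions of the main steps.

**Theorem 1.** *Consider the problem of deciding whether some $\mathcal C_w$ is robustly correct at every example of a given sample.*

*(a) If $t=k$, the problem can be decided, and such a $w$ found, in polynomial time.*

*(b) For every fixed pair $t>k\ge0$, the problem is NP-complete.*

**Theorem 2.** *(a) For all $0\le k\le t<d/2$, there is a $(t,k)$-learner with running time*
$$(4d)^{O(t-k)}\cdot\operatorname{poly}\big(d,b,1/\epsilon,\log(1/\delta)\big).$$
*Its output is a constant or a network $x\mapsto\max_\alpha\min_\beta\mathcal C_{w_{\alpha\beta}}(x)$.*

*(b) Let $k(d)\le t(d)\le d/4$ be computable in time $\operatorname{poly}(d)$, with $t(d)-k(d)\to\infty$. Under Assumption 1, no $(t,k)$-learner runs in time $\operatorname{poly}(d)$, even for $\epsilon=\delta=1/20$ and $b=O(\log d)$.*

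**Theorem 3.** *(a) There is an SQ $(t,k)$-learner whose number of queries and inverse tolerance are at most $(4d)^{O(s)}\operatorname{poly}(d,b,1/\epsilon,\log(1/\delta))$.*

*(b) Let $1\le s\le N$ and $2^b\ge4s+2$. If an SQ $(t,k)$-learner achieves $\epsilon=1/4$ and $\delta=1/3$ with $q$ queries of tolerance $\tau$, then*
$$\frac q{\tau^2}\ge\frac23\binom Ns-4.$$

For example, let $t\le d/4$, $1\le s\le d^{0.99}$ and $\log_2(4s+2)\le b\le d^{O(1)}$. The least $T$ for which $T$ queries of tolerance $1/T$ achieve this accuracy is then $d^{\Theta(t-k)}$. In particular, for a given truncation level, a stronger adversary lowers the exponent. This is possible because realizability against that adversary is also a stronger promise.

To see why the slack is the relevant parameter, define
$$\mu(v):=\sum_{i=s+1}^{s+m}v_{(i)},$$
the sum of $v$ without its $s$ smallest and $r$ largest entries. We say that $w$ *certifies* $(x,y)$ if $\mu(yw\odot x)\succ_y0$. The next lemma extends Lemmas 2 and 4 of [DHP24] to $t\ne k$, and is proved in Appendix A.

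**Lemma 1.** *If $w$ certifies $(x,y)$, then $\mathcal C_w$ is robustly correct at $(x,y)$. The converse holds unless $\mathcal C_w$ is the constant $+1$.*

For $B\subset[d]$ with $|B|=s$, let
$$\mu_B(v):=\min_{J\subset[d]\setminus B,\ |J|=m}\ \sum_{i\in J}v_i=\max_{\theta\in\mathbb R}\Big(m\theta-\sum_{i\notin B}(\theta-v_i)_+\Big).\tag{1}$$
The second expression is the standard formula for a sum of smallest entries [OT03]. Call $B$ a *bottom set* of $v$ if $v_i\le v_j$ whenever $i\in B$ and $j\notin B$. The $j$th smallest entry outside $B$ is at most $v_{(j+s)}$, so
$$\mu_B(v)\le\mu(v),\quad\text{with equality if $B$ is a bottom set of $v$.}\tag{2}$$

By (1), a lower bound on $\mu_B(yw\odot x)$ can be written with $O(d)$ linear constraints in $w$ and auxiliary variables. All the nonconvexity therefore lies in the choice of $B$, which is empty when $s=0$. For $s\ge1$, there are two difficulties.

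1. Each example has its own bottom set, which depends on the unknown $w^*$. Exhaustive search has $\binom ds^n$ cases.
2. We cannot fit separate classifiers on separate regions of the input space, since the adversary can move a test point from one region to another.

### 3.1 Upper Bounds

For the first difficulty, we guess one bottom set for many examples at once.

**Lemma 2 (Lemma 4 informal).** *Without knowing $w$, one can list $Q$ groups of examples, each containing at least a $1/Q$ fraction of the sample and each with a proposed bottom set. For every $w$, some proposal is right on its entire group.*

Suppose for illustration that everything is positive and that we want the largest term $w_ix_i$. Assign equally many examples to each coordinate so as to maximize the product of the assigned entries. Rescaling the coordinates by $w$ multiplies the value of every such assignment by the same factor, so the optimum does not depend on $w$. If every coordinate held an example whose largest term lay elsewhere, we could move examples around a cycle and improve the optimum. Hence some coordinate is right for all of its examples.

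For the second difficulty, we test each group of positive examples against all the negative examples. If the proposal for the positive group is right, linear programs separate it robustly from one negative group after another. The minimum of the resulting units robustly accepts the group and robustly rejects every negative example. We take the maximum of these minima, so a test point never has to be assigned to a group.

**Proposition 1 (Proposition 2 informal).** *A realizable sample of size $n$ can be fitted robustly by a network of $O(Q^2\log^2n)$ truncated units, in time $Q^{O(1)}\operatorname{poly}(n,d,b)$.*

### 3.2 Lower Bounds

Large entries push other entries into the surviving window. By choosing these other entries suitably, we can make the truncated sum follow any prescribed sequence of signs.

**Lemma 3 (Lemma 5 informal).** *A unit with slack $s$ can robustly compute any $\pm1$-valued function of a hidden count $A\in\{0,\dots,s\}$.*

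The table shows parity for $t=2$ and $k=0$. We start from five fixed terms and add $A$ copies each of $10$ and $-10$. The surviving terms are in bold.

| $A$ | sorted nonzero terms | truncated sum |
|---|---|---|
| 0 | −8, −4, **1**, 2, 10 | +1 |
| 1 | −10, −8, **−4, 1, 2**, 10, 10 | −1 |
| 2 | −10, −10, **−8, −4, 1, 2, 10**, 10, 10 | +1 |

For $k>0$, we append $2k$ large copies of the label. They preserve realizability, but they do not help the learner, because the adversary can flip half of them. Label-revealing features that the adversary can erase are also used in [BLPR19].

## 4 Formal Analysis

This section states the three main tools. Theorems 1, 2 and 3 are proved in Appendices E, F and G.

### 4.1 A List of Candidate Bottom Sets

**Lemma 4.** *Given $a_1,\dots,a_n\in\mathbb Z^d$ with entries bounded by $2^b$, one can compute in time $Q\cdot\operatorname{poly}(n,d,b)$ a list of at most $Q$ pairs $(G,B)$ such that:*

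*(i) each pair has $G\subset[n]$, $|G|\ge n/Q$, $B\subset[d]$ and $|B|=s$;*

*(ii) for every $w\in\mathbb R^d$, some pair is **correct for $w$**, meaning that $B$ is a bottom set of $w\odot a_j$ for all $j\in G$.*

*For any nonnegative weights $\lambda$ on $[n]$, such a list also exists with $\lambda(G)\ge\lambda([n])/Q$ in place of $|G|\ge n/Q$.*

The proof is in Appendix B. Its first step is a centerpoint statement in tropical geometry, where the connection with transportation problems is known [CJ24]. Its role here resembles that of the Forster transform in learning halfspaces [DKT21].

### 4.2 A Certified Network of Truncated Units

An array $W=(w_{\alpha\beta})$ of weight vectors defines the classifier $h_W:=\max_\alpha\min_\beta\mathcal C_{w_{\alpha\beta}}$. We say that $W$ *certifies* a positive example if all entries of some row certify it. It certifies a negative example if every row has an entry that certifies it. In either case, Lemma 1 shows that $h_W$ is robustly correct at the example.

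For a set $G$ of positive examples and a set $G'$ of negative examples, let $\mathrm{LP}(G,B;G',B')$ be the system
$$\mu_B(w\odot x)\ge0\ \text{ for }(x,+1)\in G,\qquad \mu_{B'}(-w\odot x)\ge1\ \text{ for }(x,-1)\in G'.$$
By (1), this is a linear program of polynomial size. The *list* of a set of examples is the output of Lemma 4 on the vectors $yx$.

**Cover$(G,B)$.** Let $V$ be the set of all negative examples. While $V\neq\emptyset$, look for a pair $(G',B')$ in the list of $V$ for which $\mathrm{LP}(G,B;G',B')$ is feasible. If there is none, fail. Otherwise, record a solution and remove $G'$ from $V$. When $V$ is empty, return the recorded vectors.

**Fit.** Let $U$ be the set of all positive examples. While $U\ne\emptyset$, run Cover on the pairs $(G,B)$ in the list of $U$ until a call succeeds. Add the returned vectors to $W$ as a row, and remove $G$ from $U$.

**Proposition 2.** *Suppose that a sample of size $n$ contains both labels and that some $w^*$ certifies all its examples. Then Fit runs in time $Q^{O(1)}\operatorname{poly}(n,d,b)$ and returns an array that certifies all the examples. The array has at most $R:=\lfloor Q\ln n\rfloor+1$ rows, each of length at most $R$.*

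The proof is in Appendix C.

### 4.3 Computing a Function of a Count

Fix $g:\{0,\dots,s\}\to\{\pm1\}$. Put $M:=4s+2$ and $p_j:=4j+g(j)-g(j-1)$ for $j\in[s]$. For $z\in\{0,1\}^N$, let
$$\psi(z):=\big(Mz,\,-Mz,\ p_1,\dots,p_s,\ -4,-8,\dots,-4s,\ g(0)\big),$$
with a zero appended if $m$ is even. This vector has $m+2s=d-2k$ entries. For $y\in\{\pm1\}$ and $\xi\in\{0,1\}^N$, define three vectors of length $d$:
$$x(z,y):=(\psi(z),\underbrace{yM,\dots,yM}_{2k}),\qquad \bar x(z):=(\psi(z),\underbrace{M,\dots,M}_{k},\underbrace{-M,\dots,-M}_{k}),\qquad w_\xi:=(\xi,\xi,1,\dots,1).$$

**Lemma 5.** *Let $z$ be random with $\langle\xi,z\rangle\le s$ almost surely, let $y=g(\langle\xi,z\rangle)$, and let $\mathcal D$ be the law of $(x(z,y),y)$. Then $\mathcal L_{\mathcal D}(\mathcal C_{w_\xi},k)=0$. Moreover, every classifier $h$ satisfies*
$$\Pr[h(\bar x(z))\ne y]\le\mathcal L_{\mathcal D}(h,k).$$

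The proof is in Appendix D.

## 5 Conclusion

We showed that the cost of robustly learning truncated linear classifiers is controlled by the excess of the truncation level over the budget. With no excess, adversarial training is a linear program. With constant excess, it is NP-hard, but a network of truncated units can be learned in polynomial time. With growing excess, efficient learning is impossible under Assumption 1.

These results concern realizable data, and the exponent $\Theta(t-k)$ is proved optimal only in the SQ model. An equally sharp lower bound for unrestricted algorithms remains open.

## A Proof of Lemma 1

Let $x'\in\mathcal B_0(x,k)$, $v=yw\odot x$ and $v'=yw\odot x'$. Note that $\mathcal C_w(x')=y$ if and only if $y\langle w,x'\rangle_t\succ_y0$. At least $i$ of the $i+k$ smallest entries of $v'$ are unchanged entries of $v$, so $v'_{(i+k)}\ge v_{(i)}$. Hence
$$y\langle w,x'\rangle_t=\sum_{i=t+1}^{t+m}v'_{(i)}\ge\mu(v),\tag{3}$$
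which proves the first claim.

For the converse, assume that $\mathcal C_w$ is not the constant $+1$. Then $w$ has more than $t$ nonzero entries, since otherwise $\langle w,\cdot\rangle_t$ vanishes identically. Suppose that $w$ does not certify $(x,y)$, and let $E=\{i:w_i\ne0,\ v_i\ge0\}$.

If $|E|\ge k$, the $k$ largest entries of $v$ can be chosen in $E$, because all entries outside $E$ are nonpositive. Moving them below $v_{(1)}$ gives equality in (3). If $|E|<k$, the adversary makes every entry in $E$ negative. Then $v'$ has more than $t$ negative entries and no positive entry, so its truncated sum is negative. In both cases $\mathcal C_w(x')\ne y$. ∎

## B Proof of Lemma 4

**Step 1: nonnegative matrices.** Given a nonnegative rational $n\times L$ matrix $(c_{jp})$, we compute sets $G_1,\dots,G_L\subset[n]$, each of size at least $n/L$, such that for every $\omega\in\mathbb R^L_{\ge0}$ some column $p$ satisfies
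$$\omega_pc_{jp}=\max_{p'}\omega_{p'}c_{jp'}\quad\text{for all }j\in G_p.\tag{4}$$

Make $L$ copies of every row, and assign exactly $n$ copies to every column. Choose an assignment that uses as few zero entries as possible and, subject to this, maximizes the product of the nonzero entries used. This is an assignment problem over the lexicographically ordered group $\mathbb Z\times\mathbb Q_{>0}$. The shortest augmenting path method solves it in polynomial time, since it only combines and compares path values, and these have polynomial bit length. Let $G_p$ be the set of rows with a copy in column $p$. Then $|G_p|\ge n/L$.

Suppose that (4) fails for every $p$. Then there are $j_p\in G_p$ and $\pi(p)\ne p$ with
$$\omega_{\pi(p)}\,c_{j_p,\pi(p)}>\omega_p\,c_{j_p,p}\ge0.$$
Let $\Gamma$ be a cycle of the map $\pi$. For $p\in\Gamma$, both $\omega_p$ and $c_{j_p,\pi(p)}$ are positive. Multiplying the inequalities and cancelling the weights gives
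$$\prod_{p\in\Gamma}c_{j_p,\pi(p)}>\prod_{p\in\Gamma}c_{j_p,p}.$$
For each $p\in\Gamma$, move one copy of $j_p$ from column $p$ to column $\pi(p)$. The new assignment either uses fewer zeros, or uses the same number and has a larger product. This contradicts optimality.

**Step 2: locating one smallest coordinate.** Fix a nonempty $I\subset[d]$. Apply Step 1 to the matrix with one row for each vector $a=a_j$ and four columns for each $i\in I$. Their entries are
$$(a_i)_+,\qquad(-a_i)_+,\qquad\mathbb 1[a_i=0],\qquad1/|a_i|,$$
where the last is taken to be $0$ if $a_i=0$. For $w$ with no zero entry, give these columns the respective weights
$$(-w_i)_+,\qquad(w_i)_+,\qquad\eta,\qquad\eta^2/|w_i|.$$
For sufficiently small $\eta>0$, every maximizing column of every row belongs to an index that minimizes $w_ia_i$ over $I$. There are three cases.

- If some $w_ia_i$ is negative, the maximum is $-\min_iw_ia_i$, and it is attained only in the first two types of column.
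- If none is negative and some $a_i=0$, the maximum is $\eta$, and it is attained only in the third type.
- If all are positive, the maximum is $\eta^2/\min_iw_ia_i$, and it is attained only in the fourth type.

We obtain at most $4d$ pairs $(G,i)$, independent of $w$, with $|G|\ge n/(4d)$. By (4), for one of them the index $i$ minimizes $w\odot a_j$ over $I$ for all $j\in G$. The set of $w$ for which a given pair has this property is closed. The finite union of these sets is dense, so it is all of $\mathbb R^d$.

**Step 3: recursion.** Start from $([n],\emptyset)$. Given $(G,B)$, apply Step 2 to the vectors in $G$ with $I=[d]\setminus B$. Replace $(G,B)$ by the resulting pairs $(G',B\cup\{i\})$. After $s$ rounds there are at most $Q$ pairs, each with $|G|\ge n/Q$. For any $w$, following the branch supplied by Step 2 selects a smallest remaining coordinate in every round, and so ends at a correct pair.

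**Step 4: weights.** For rational weights, repeat each vector in proportion to its weight, and replace each resulting group by the set of original indices that occur in it. For real weights, approximate by rational ones. There are finitely many possible lists, so one list works along a subsequence and hence in the limit. ∎

## C Proof of Proposition 2

Suppose that $(G,B)$ is correct for $w^*$. In every round of Cover$(G,B)$, the list of $V$ contains a pair $(G',B')$ that is also correct for $w^*$. By (2), a sufficiently large multiple of $w^*$ solves $\mathrm{LP}(G,B;G',B')$. Thus this call cannot fail, whichever feasible pairs it selects. The list of $U$ always contains a correct pair, so some call succeeds in every round of Fit.

Now consider any successful call, whether or not its pair is correct. By (2), every returned vector certifies all of $G$, and every negative example is certified by some returned vector. Every positive example is eventually removed from $U$, so $W$ certifies the sample.

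Each round of either loop removes at least a $1/Q$ fraction of the remaining examples. Since $ne^{-R/Q}<1$, each loop has at most $R$ rounds. In total, at most $Q^2R^2$ linear programs are solved and at most $R+QR^2$ lists are computed. ∎

## D Proof of Lemma 5

Let $A=\langle\xi,z\rangle$ and $u=w_\xi\odot x(z,y)$. All entries of $u$ lie in $[-M,M]$, and the last $2k$ entries of $yu$ equal $M$. Since $r=s+2k$, the value $\mu(yu)$ is $y$ times the $s$-truncated sum of the first $d-2k$ entries of $u$.

Apart from zeros, these entries are $A$ copies each of $M$ and $-M$, the number $g(0)$, and the numbers $p_j$ and $-4j$ for $j\in[s]$. From $|p_j-4j|\le2$ we get $2\le p_1\le\dots\le p_s\le M$. Truncation therefore removes the $A$ copies of each of $\pm M$, together with $p_j$ and $-4j$ for $j>A$. What remains sums to
$$g(0)+\sum_{j=1}^A(p_j-4j)=g(A)=y.$$
Hence $\mu(yu)=1$, and the first claim follows from Lemma 1. The second claim holds because $\bar x(z)\in\mathcal B_0(x(z,y),k)$ for both values of $y$. ∎

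## E Proof of Theorem 1

If all labels are $+1$, then $w=0$ is a solution. Otherwise, by Lemma 1, the solutions are exactly the vectors that certify every example. For $s=0$, after rescaling, this is the single linear program with $B=B'=\emptyset$, which proves (a). For general $s$, a bottom set for every example is a witness that can be checked by linear programming. So the problem is in NP.

For hardness, let $s\ge1$, and take a 3-CNF formula on $\nu$ variables with three distinct literals per clause. We use $r+s=2t$ *auxiliary* coordinates and $s+1$ *blocks* of main coordinates. Each block has one coordinate per literal and one reference coordinate, denoted $0$. There are thus $m=(s+1)(2\nu+1)$ main coordinates. Put $K=5m+1$, and form the following vectors $a$, whose unspecified entries are zero.

1. For each coordinate $i$: the vector $\mathbf 1_T$, for one set $T\ni i$ of size $r+1$.
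2. For each auxiliary coordinate $i$: the value $K$ on one set $T\ni i$ of $r+1$ auxiliary coordinates, and $-1$ on all main coordinates.
3. For each block and clause: $+1$ on the three literals, $-1$ on the reference, $3K$ on $r$ auxiliary coordinates, and $-3K$ on the other $s$.
4. For each block and variable: $+1$ on the reference, $-3$ on the two literals, $3K$ on $r$ auxiliary coordinates, and $-3K$ on $s-1$ others.

The sample consists of $(a,+1)$ and $(-a,-1)$ for all these vectors. By Lemma 1, $w$ is a solution if and only if $\mu(w\odot a)>0$ for every $a$.

Since $\mu$ discards the $r$ largest entries, a constraint of type 1 holds exactly when $w$ is positive on $T$. These constraints therefore say that all weights are positive. Given this, let $H$ consist of $s$ main coordinates of largest weight. A constraint of type 2 reads
$$K\min_{i\in T}w_i>\sum_{j\text{ main},\ j\notin H}w_j.\tag{5}$$

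Call a block *dominated* if $Kw_i>w_j$ for every auxiliary $i$ and every $j$ in the block. In the constraints of types 3 and 4 for a dominated block, all nonzero auxiliary terms are discarded. In type 4, the more negative literal term is discarded as well. These constraints therefore read
$$w_{\ell_1}+w_{\ell_2}+w_{\ell_3}>w_0,\qquad w_0>3\min(w_\ell,w_{\bar\ell}).\tag{6}$$

Suppose that $w$ is a solution. Some block is disjoint from $H$, and by (5) it is dominated. In that block, declare a literal $\ell$ true if $3w_\ell>w_0$. By (6), every clause contains a true literal, and no two complementary literals are both true. So the formula is satisfiable.

Conversely, given a satisfying assignment, put weight $5$ on true literals, $4$ on references, and $1$ on all other coordinates. Then every block is dominated, and (5) and (6) hold. ∎

## F Proof of Theorem 2

**Part (a).** Draw $n\ge 8/\epsilon$ examples. If they all have the same label, output that constant. The probability that this produces a classifier with error above $\epsilon$ is at most $2e^{-\epsilon n}$. Otherwise, Lemma 1 shows that $w^*$ certifies the sample, and we output the classifier $h_W$ from Proposition 2. By repeating rows and entries, we may take $W$ to be $R\times R$.

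Consider the losses $\mathbb 1[W\text{ does not certify }(x,y)]$ for all such arrays, and let $\Pi$ be their growth function. We bound $\Pi$ by the coding argument of [DHP24]. Whether $w$ certifies a fixed example is determined by the signs of the differences $w_ix_i-w_jx_j$ and of the sums $\sum_{i\in J}w_ix_i$ with $|J|=m$. These are at most $2^{d+1}$ linear forms in $w$. By Sauer's lemma, a single vector $w$ produces at most $(2en\,2^{d+1})^d$ patterns on $2n$ examples. Therefore
$$\log\Pi(2n)=O\big(R^2d(d+\log n)\big).$$

By [BEHW89], the probability that some loss of mean greater than $\epsilon$ vanishes on the sample is at most $2\Pi(2n)2^{-\epsilon n/2}$. The total failure probability is thus at most $\delta$ for some
$$n=\widetilde O\left(\frac{Q^2d^2+\log(1/\delta)}{\epsilon}\right).$$
The certification loss bounds the robust loss from above, and Proposition 2 gives the running time.

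**Part (b).** We follow the reduction scheme of [DV21]. Suppose that a learner runs in time $d^c$ for $\epsilon=\delta=1/20$ and $b=\lceil\log_2(d+2)\rceil$. Take $\ell$ and $F$ from Assumption 1 with exponent $c+1$, and set $d=2^{\ell+2}\nu$. Then $M\le d+2$ and $N\ge d/4-1\ge(2^\ell-1)\nu$. For large $\nu$, we also have $s\ge2^\ell-1$ and $d^c+1\le\nu^{c+1}$.

Let $\xi$ consist of $2^\ell-1$ copies of $\sigma$. For a tuple $e$, let $z(e)$ consist of $2^{j-1}$ copies of $\mathbf 1_{\{e_j\}}\in\{0,1\}^\nu$ for each $j\in[\ell]$. Pad both vectors with zeros to length $N$. Then
$$\langle\xi,z(e)\rangle=\sum_{j=1}^{\ell}2^{j-1}\sigma_{e_j}\le s.$$
Choose $g$ on $\{0,\dots,2^\ell-1\}$ to be $F$ applied to the binary digits of its argument, and arbitrarily elsewhere.

The distinguisher converts its first $d^c$ labeled tuples $(e,y)$ into examples $(x(z(e),y),y)$ and runs the learner on them, enforcing the time bound. It accepts if the output $h$ satisfies $h(\bar x(z(e)))=y$ on the next labeled tuple. If no prediction is produced in time, it uses the prediction $+1$.

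For pseudorandom labels, Lemma 5 shows that the distinguisher accepts with probability at least $9/10$. For uniform labels, the prediction is independent of the last label, so it accepts with probability $1/2$. The advantage is at least $2/5$, which contradicts Assumption 1. ∎

## G Proof of Theorem 3

**Part (a).** This part bounds queries and tolerance, and places no limit on computation. We use the fact that halfspaces over integer points bounded by $2^b$ can be learned to constant error, under any distribution, with $\operatorname{poly}(d,b,\log(1/\delta))$ statistical queries of tolerance $1/\operatorname{poly}(d,b)$ [BFKV98, DV08]. We combine it with the multiplicative weights approach of [Fel17] and the conflict graph underlying [BCM19].

First estimate $\Pr[y=-1]$ to within $\epsilon/4$, and output the constant $+1$ if the estimate is at most $\epsilon/2$. Otherwise, Lemma 1 shows that $w^*$ certifies the support of $\mathcal D$.

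Let $\mathcal Z$ be the finite set of all possible clean examples. Put $\rho=\epsilon/(2Q^2)$ and $\gamma=\rho/8$. We maintain a distribution $\mathcal P$ of full support on $\mathcal Z$, initially uniform. The *gap* of a function $\phi:\mathcal Z\to[0,1]$ is $\mathbb E_{\mathcal D}\phi-\mathbb E_{\mathcal P}\phi$.

Each round either outputs a classifier with robust error at most $\epsilon$, or finds a function $\phi$ with gap at least $\gamma$. In the latter case, we multiply $\mathcal P$ by $e^{\gamma\phi}$ and normalize. By Hoeffding's lemma, this decreases $\mathrm{KL}(\mathcal D\|\mathcal P)$ by
$$\gamma\,\mathbb E_{\mathcal D}\phi-\ln\mathbb E_{\mathcal P}e^{\gamma\phi}\ge7\gamma^2/8.$$
The initial divergence is at most $\ln|\mathcal Z|=O(d(b+1))$, so there are $O(d(b+1)/\gamma^2)$ rounds.

To describe a round, join $(x,+1)$ and $(x',-1)$ by an edge when $x$ and $x'$ differ in at most $2k$ coordinates. Let $V$ be a vertex cover of this bipartite graph with minimum $\mathcal P$-weight.

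*Case 1: $\mathcal P(V)\le\epsilon/2$.* Let $h$ be $+1$ on the balls around the positive examples outside $V$, and $-1$ elsewhere. Since $V$ is a cover, $h$ is robustly correct on $\mathcal Z\setminus V$. Estimate $\mathcal D(V)$ to within $\epsilon/8$. If the estimate is at most $7\epsilon/8$, output $h$. Otherwise, the indicator of $V$ has gap at least $\epsilon/4\ge\gamma$.

*Case 2: $\mathcal P(V)>\epsilon/2$.* By the weighted König–Egerváry theorem, there are edge weights $\lambda_e\ge0$ with total $\mathcal P(V)$ such that $\sum_{e\ni\zeta}\lambda_e\le\mathcal P(\zeta)$ for every $\zeta\in\mathcal Z$. Apply the weighted form of Lemma 4 to the edges, using the vectors $x$ of their positive endpoints. Apply it again within each group, using the vectors $-x'$ of their negative endpoints. This gives at most $Q^2$ triples $(G,B,B')$, each with $\lambda(G)\ge\rho$. For one of them, both proposals are correct for $w^*$.

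Fix a triple. For an edge $e\in G$, choose a set $J_e$ of size $m=d-2k-2s$ that avoids $B$, $B'$ and the coordinates where the endpoints differ. Put
$$a_e:=x\odot\mathbf 1_{J_e}=x'\odot\mathbf 1_{J_e}.$$
Define a random filter as follows. For each $e\in G$ containing an example $\zeta$ with label $y$, it maps $\zeta$ to $(a_e,y)$ with probability $\lambda_e/\mathcal P(\zeta)$. With the remaining probability, it discards $\zeta$.

Under $\mathcal P$, each edge $e\in G$ produces $(a_e,+1)$ and $(a_e,-1)$ with the same probability $\lambda_e$. Hence an example is kept with probability $2\lambda(G)$. For any classifier $f$, it is kept and labeled correctly by $f$ with probability exactly $\lambda(G)$.

Under $\mathcal D$, with the correct triple, every kept example satisfies
$$y\langle w^*,a_e\rangle\ge\mu(yw^*\odot x_\zeta)\succ_y0$$
by (1) and (2), where $x_\zeta$ is the input of $\zeta$. So the filtered distribution is labeled by an ordinary halfspace.

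For every triple, run the halfspace learner on the filtered distribution with target error $1/6$. Stop it at its query bound, and call its output $f$, taking $f$ arbitrary if there is none. Each of its queries is a ratio of two expectations under $\mathcal D$. Tolerance $\rho/\operatorname{poly}(d,b)$ therefore suffices whenever the probability $\kappa$ of keeping an example is at least $\rho$. Let $\phi_0(\zeta)$ be the probability that $\zeta$ is discarded, and $\phi_1(\zeta)$ the probability that it is kept and labeled correctly by $f$.

Consider the correct triple. If $\kappa\le\frac32\lambda(G)$, then $\phi_0$ has gap at least $\lambda(G)/2$. Otherwise, the simulation is valid, and $\phi_1$ has gap at least $\frac56\kappa-\lambda(G)\ge\lambda(G)/4$. Estimate the gaps of these functions, for all triples, to within $\rho/16$, and select the largest estimate. The selected function has gap at least $\rho/8=\gamma$.

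Finally, give each halfspace run a failure probability of $\delta$ divided by the bound on the number of rounds. Only the run for the correct triple needs to succeed in each round, so a union bound completes the proof of (a).

**Part (b).** Apply Lemma 5 with $g(A)=(-1)^A$, with $z$ uniform on $\{0,1\}^N$, and with $\xi$ of Hamming weight $s$. This gives $\binom Ns$ realizable distributions, labeled by the orthonormal parities $\chi_\xi$. We now use the argument of [BFJ+94].

The map $x(z,y)$ does not depend on $\xi$, so every query can be written as $\phi_0(z)+y\phi_1(z)$ with $|\phi_1|\le1$. Let the oracle answer $\mathbb E\phi_0$ whenever this is within tolerance. By Parseval's identity, this answer is valid for all but $\tau^{-2}$ choices of $\xi$. Hence, for fixed random coins, the learner outputs the same $h$ for all but $q/\tau^2$ choices.

If this $h$ has robust error at most $1/4$ for the target $\xi$, then Lemma 5 gives $\mathbb E[h(\bar x(z))\chi_\xi(z)]\ge1/2$. By Parseval's identity again, this holds for at most four choices of $\xi$. Averaging over the coins and over $\xi$ yields $\frac23\binom Ns\le q/\tau^2+4$. ∎
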